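# Exact recovery by rescaled dual descent: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Luke proved that a subgradient descent method with exact line search and dynamically shrinking weights recovers the sparsest solution of a full-rank underdetermined linear system, provided that this solution obeys the mutual coherence bound and the arithmetic is exact. We give a short proof of their theorem. The dual iterates never leave the span of the columns used by the sparse solution, and on that span the constraints belonging to the other columns cannot become active. Each iteration activates a new constraint, so the number of iterations is at most the sparsity. The proof needs no step length formula, perturbation argument or comparison with a greedy method. It also shows that the test by which the original algorithm selects its final scaling factor is unnecessary for factors in $[0,1]$. Under the same hypotheses, a separate termination argument covers the variant with recourse, which Borwein and Luke did not analyze.

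**Key words:** convex optimization, subgradient descent, mutual coherence, sparsity, finite termination

**AMS 2010 Subject Classification:** 49M20, 65K10, 90C30

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ ($m<n$) have full rank and nonzero columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$. The sparse recovery problem is

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_0\qquad\text{subject to}\ \ Ax=b, \tag{1.1}
$$

where $\|x\|_0$ is the number of nonzero entries of $x$. The problem is NP-hard in general [8], but becomes tractable when the solution is sparse enough relative to the correlations between the columns [4, 5, 13]. We first recall the dual approach to (1.1) and then describe our argument.

### 1.1 Weighted $\ell_1$ minimization

Replacing $\|x\|_0$ by $\sum_j L_j|x_j|$, with weights $L_j\ge0$, gives a convex problem whose dual is

$$
\underset{y\in\mathbb R^m}{\text{maximize}}\ \ b^Ty\qquad\text{subject to}\ \ |a_j^Ty|\le L_j,\quad j=1,\dots,n. \tag{1.2}
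$$

Borwein and Luke [1] move along the faces of this polyhedron by exact line searches, shrinking the weights of the active constraints as they go. Their main result [1, Theorem 1.4.5] is that, under the mutual coherence bound, the procedure stops and yields the solution of (1.1).

Shrinking the active weights to zero gives orthogonal matching pursuit, for which recovery was already known [13], [2, Theorem 6]. Related methods with fixed weights are polytope faces pursuit [10] and the adaptive inverse scale space method [3]; see [7] for the connection between the latter and greedy methods.

### 1.2 Recovery of the support

The proof in [1] is the only one we know that covers the general rescaled method. It is modeled on the analysis of orthogonal matching pursuit. A coherence estimate for the *search direction* shows that a line search from the origin hits a correct constraint. A continuity argument extends this to starting points near the origin, a test in the algorithm keeps the iterates near enough, and the matrix is deflated so that the reasoning can be repeated.

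We apply the coherence estimate to the *iterate* instead. It then says that an incorrect constraint is slack at every feasible point in the span of the correct columns. There is thus no need to determine which constraint a line search hits, or to control where the search starts.

The ingredients have precedents. The inequality in Lemma 3.2 is the usual largest-coefficient estimate for greedy methods [2, 13], and it also occurs in [1]. Robinson, Vidal and You [11] show that conditions of this kind on residuals are equivalent to conditions on dual points. The closest argument is that of Osher, Ruan, Xiong, Yao and Yin [9, Theorem 3.1]. They confine the inverse scale space flow, which has no rescaling, to the true support by expressing the dual variables off the support through those on it, using the inverse Gram matrix. Our observation is that this confinement, viewed as the invariance of a subspace, survives any shrinking of the active weights and replaces the perturbation analysis of [1].

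The complete proof consists of Proposition 2.3, Lemma 3.2 and the three paragraphs following Theorem 3.3. It uses no result of [1].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm. For a closed convex set $K$, the projection, relative interior and normal cone are denoted by $P_K$, $\operatorname{ri}K$ and $N_K$. For a weight $L\in\mathbb R^n_+$ and an index set $\mathbb J$, put

$$
R_L\equiv\prod_{j=1}^n[-L_j,L_j],\qquad C_L\equiv\{y\mid A^Ty\in R_L\},\qquad V_{\mathbb J}\equiv\operatorname{span}\{a_j\mid j\in\mathbb J\}.
$$

An index $j$ is *active* at $y\in C_L$ if $|a_j^Ty|=L_j$. The *active normals* at $y$ are the vectors $\sigma a_j$ with $\sigma=\pm1$ and $\sigma a_j^Ty=L_j$. Both signs occur when $L_j=0$.

The normal cone at a point of a polyhedron $\{u\mid c_i^Tu\le\beta_i\ \text{for all } i\}$ consists of the nonnegative combinations of those $c_i$ whose inequalities are tight there [12, Theorem 6.46]. Hence the elements of $N_{R_L}(A^Ty)$ vanish off the active set, and

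$$
N_{C_L}(y)=\operatorname{cone}\{\text{active normals at }y\}=A\,N_{R_L}(A^Ty). \tag{1.3}
$$

All arithmetic is exact.

## 2 Algorithm: rescaled subgradient descent

**Algorithm 2.1 (rescaled descent with exact line search)**

**Initialization:** Set $\nu=0$, $y^0=0$, $L^0=(\|a_1\|,\dots,\|a_n\|)$, $\mathbb J^0=\emptyset$ and $d^0=b$.

**Main iteration:** While $d^\nu\ne0$ do

- (Exact line search.) Let $y'$ maximize $b^Ty$ over the points $y=y^\nu+\lambda d^\nu$, $\lambda>0$, that lie in $C_{L^\nu}$. Put $\mathbb J^{\nu+1}=\{j\mid |a_j^Ty'|=L_j^\nu\}$.
- (Subgradient selection.) For $\gamma\in[0,1]$, let $L(\gamma)$ be $L^\nu$ with the entries indexed by $\mathbb J^{\nu+1}$ multiplied by $\gamma$, and let $K(\gamma)\equiv N_{C_{L(\gamma)}}(\gamma y')$. Choose $\gamma'\in[0,1]$ with $P_{K(\gamma')}b\in\operatorname{ri}K(\gamma')$, and put $d^{\nu+1}=b-P_{K(\gamma')}b$.
- (Rescaling.) Choose any $\gamma^{\nu+1}\in[0,\gamma']$. Put $y^{\nu+1}=\gamma^{\nu+1}y'$ and $L^{\nu+1}=L(\gamma^{\nu+1})$, and increase $\nu$ by one.

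**Remark 2.2 (relation to the original)** This is [1, Algorithm 1.3.4] with tolerance $\tau=0$, except that the original also requires $\gamma^{\nu+1}$ to pass the test [1, (1.25)]. Omitting the test only enlarges the set of possible runs. The factor $0$ always passes it.

In [1] the factor $\gamma'$ is to be "small enough", and the proof there treats rescaling as a contraction. We have made this explicit as $\gamma'\le1$. Larger factors are discussed in Section 4. ■

Rescaling multiplies both sides of each active constraint by $\gamma$ and leaves each slack constraint slack. So $\gamma y'$ lies in $C_{L(\gamma)}$ and has active set $\mathbb J^{\nu+1}$. The active normals are unchanged if $\gamma>0$, and occur with both signs if $\gamma=0$. By (1.3),

$$
K(\gamma)=K(1)\quad(0<\gamma\le1),\qquad K(0)=\operatorname{span}K(1)=V_{\mathbb J^{\nu+1}}. \tag{2.1}
$$

In particular $\gamma'=0$ is always admissible, since a subspace is its own relative interior.

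**Proposition 2.3 (growth of the active set)** *Algorithm 2.1 is well defined. Each iterate $y^\nu$ lies in $C_{L^\nu}$, has active set $\mathbb J^\nu$, and satisfies*

$$
d^\nu\perp V_{\mathbb J^\nu},\qquad b-d^\nu\in N_{C_{L^\nu}}(y^\nu)\subset V_{\mathbb J^\nu}. \tag{2.2}
$$

*If $d^\nu\ne0$, then $\mathbb J^\nu\subsetneq\mathbb J^{\nu+1}$.*

*Proof.* At $\nu=0$ no index is active and $b-d^0=0$. Suppose that the assertions about $y^\nu$ hold and that $d^\nu\ne0$. By (2.2), $b^Td^\nu=\|d^\nu\|^2>0$, so the line search goes as far as feasibility permits. Along the ray, the constraints in $\mathbb J^\nu$ keep their values and the others start out slack. Also $A^Td^\nu\ne0$, because $A$ has full rank. The search therefore stops after a positive finite step, with all of $\mathbb J^\nu$ and at least one new index active. As noted above, rescaling preserves feasibility and the active set.

The point $p=P_{K(\gamma')}b$ lies in $\operatorname{ri}K(\gamma')$. It is therefore a local, and hence global, minimizer of $\|b-\cdot\|^2$ on $\operatorname{span}K(\gamma')=V_{\mathbb J^{\nu+1}}$. Thus $d^{\nu+1}=b-p$ is orthogonal to this subspace. Finally, $p\in K(\gamma')\subset K(\gamma^{\nu+1})\subset V_{\mathbb J^{\nu+1}}$ by (2.1), which completes (2.2) for $\nu+1$. ■

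## 3 Convergence to the Sparsest Solution

Sparsity is measured against the following standard quantity.

**Definition 3.1 (mutual coherence)** *The* mutual coherence *of $A$ is*

$$
\mu\equiv\max_{j\ne k}\frac{|a_j^Ta_k|}{\|a_j\|\,\|a_k\|}.
$$

Since $m<n$, we have $\mu>0$. Zero columns are also excluded in the proof in [1]. Under the conventions there, a zero column gives $\mu=1$, so that hypothesis (3.2) below forces $b=0$ and no iteration takes place.

**Lemma 3.2 (redundant constraints)** *Let $\mathbb S$ be a set of $s$ indices with $(2s-1)\mu<1$. Then the columns $a_j$, $j\in\mathbb S$, are linearly independent. Moreover, if $y\in V_{\mathbb S}$ and $|a_j^Ty|\le\|a_j\|$ for all $j\in\mathbb S$, then $|a_k^Ty|<\|a_k\|$ for all $k\notin\mathbb S$.*

*Proof.* Put $u_j=a_j/\|a_j\|$. Let $y=\sum_{j\in\mathbb S}z_ju_j$ with $z\ne0$, and choose $i\in\mathbb S$ with $|z_i|$ largest. For $k\notin\mathbb S$, the triangle inequality and the hypothesis give

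$$
|u_k^Ty|\ \le\ s\mu|z_i|\ <\ \bigl(1-(s-1)\mu\bigr)|z_i|\ \le\ |u_i^Ty|. \tag{3.1}
$$

The last two inequalities show that $y\ne0$, which proves independence. If $|u_i^Ty|\le1$, then (3.1) gives $|u_k^Ty|<1$. The remaining case $y=0$ is trivial. ■

We can now prove [1, Theorem 1.4.5]. The normal cone printed there as $N_{R_{L^*}}(y^*)$ is to be taken at $A^Ty^*$, as in [1, (1.18)], since $R_{L^*}\subset\mathbb R^n$.

**Theorem 3.3 (exact recovery)** *Let $A\in\mathbb R^{m\times n}$ ($m<n$) have full rank and nonzero columns. Suppose that $Ax^*=b$ and*

$$
\|x^*\|_0<\frac12\Bigl(1+\frac1\mu\Bigr). \tag{3.2}
$$

*Then every run of Algorithm 2.1 stops after at most $\|x^*\|_0$ iterations, at a point $y^*$ and a weight $L^*$ for which*

$$
\operatorname{argmin}\{\|Aw-b\|^2\mid w\in N_{R_{L^*}}(A^Ty^*)\}=\{x^*\}. \tag{3.3}
$$

*Furthermore, $x^*$ is the unique sparsest solution of $Ax=b$.*

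*Proof.* Let $\mathbb S$ be the support of $x^*$. Then $b\in V_{\mathbb S}$, and (3.2) is the hypothesis of Lemma 3.2.

**Confinement.** We claim that $y^\nu\in V_{\mathbb S}$ and $\mathbb J^\nu\subset\mathbb S$ throughout. This is clear for $\nu=0$; assume it up to index $\nu$. Since $b-d^\nu\in V_{\mathbb J^\nu}\subset V_{\mathbb S}$, both $d^\nu$ and $y'$ lie in $V_{\mathbb S}$. Weights never increase, so $|a_j^Ty'|\le\|a_j\|$ for all $j$. An index $k\notin\mathbb S$ has never been active and still has its initial weight. Lemma 3.2 therefore gives $|a_k^Ty'|<\|a_k\|=L^\nu_k$. Hence $\mathbb J^{\nu+1}\subset\mathbb S$, and $y^{\nu+1}=\gamma^{\nu+1}y'\in V_{\mathbb S}$.

**Termination.** By Proposition 2.3 the sets $\mathbb J^\nu$ increase strictly. As they lie in $\mathbb S$, the algorithm reaches $d^\nu=0$ for some $\nu\le|\mathbb S|$. Put $y^*=y^\nu$ and $L^*=L^\nu$.

**Recovery.** By (2.2) and (1.3), $b\in A\,N_{R_{L^*}}(A^Ty^*)$, so the minimum in (3.3) is attained and equals zero. Each minimizer $w$ satisfies $Aw=Ax^*$ and is supported in $\mathbb J^\nu\subset\mathbb S$, so $w=x^*$ by linear independence. Finally, any solution $x$ of $Ax=b$ with $\|x\|_0\le\|x^*\|_0$ also satisfies (3.2). Applying (3.3) to $x$ and the same run gives $x=x^*$. ■

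### 3.1 Greedy Rescaling and Recourse

Taking $\gamma^\nu=0$ throughout gives the greedy case [1, Corollary 1.4.6], with $y^*=0$. In the other direction, [1, Remark 1.4.7] suggests dropping the relative interior condition, so that indices may leave the active set, and leaves that variant unanalyzed. Only the termination step of our proof has to change. We replace it by the familiar decreasing-residual argument for nonnegative least squares [6]; compare [3] for fixed weights.

**Proposition 3.4 (recourse)** *In Algorithm 2.1, let $\gamma'=\gamma^{\nu+1}\in[0,1]$ be arbitrary at each iteration, with no relative interior condition. Under the hypotheses of Theorem 3.3, every run stops after finitely many iterations and (3.3) holds.*

*Proof.* Put $K^\nu=N_{C_{L^\nu}}(y^\nu)$ and $p=P_{K^\nu}b$, and suppose that $d^\nu=b-p\ne0$. Since $K^\nu$ is a closed convex cone, $v^Td^\nu\le0$ for all $v\in K^\nu$, and $p^Td^\nu=0$. Thus $b^Td^\nu=\|d^\nu\|^2>0$, and no inequality that is tight at $y^\nu$ blocks the ray. As $A^Td^\nu\ne0$, the search stops after a positive finite step, at a point $y'$ having an active normal $q$ with $q^Td^\nu>0$.

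Write $p$ as a combination, with positive coefficients, of active normals at $y^\nu$. Because $p^Td^\nu=0$, each normal used is orthogonal to $d^\nu$, and so is still active at $y'$. By (2.1), $p+tq\in K(1)\subset K^{\nu+1}$ for all $t\ge0$. For small $t>0$ it follows that

$$
\|d^{\nu+1}\|\le\|d^\nu-tq\|<\|d^\nu\|.
$$

Now $\|d^\nu\|$ is the distance from $b$ to $K^\nu$, so no cone occurs twice. Only finitely many cones are generated by subsets of $\{\pm a_1,\dots,\pm a_n\}$, so the run is finite.

The confinement and recovery steps of Theorem 3.3 use the inclusions in (2.2), which hold here by construction, but not the orthogonality. They apply unchanged. ■

## 4 An Example

The bound $\gamma'\le1$ cannot simply be replaced by a larger one, even if the test [1, (1.25)] is kept. Let $A=[\,I_{16}\ \ c\,]$ with $c=\frac14(1,\dots,1)^T$, so that $\mu=\frac14$. For $1<t\le2$ let $x^*=(t,1,0,\dots,0)^T$, which satisfies (3.2). Then $b=te_1+e_2$, and the first line search gives $y'=b/t$ and $\mathbb J^1=\{1\}$.

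Suppose that $\gamma'=t$ were allowed. At $\gamma'y'=b$ the second constraint becomes active as well, while $c^Tb<1$. Thus $K(t)=\operatorname{cone}\{e_1,e_2\}$ has $b$ in its relative interior, and $d^1=0$. The choice $\gamma^1=0$ passes the test and ends the run with $y^*=0$ and $L^*=(0,1,\dots,1)$. The minimizer in (3.3) is then $(t,0,\dots,0)^T\ne x^*$.

**Remark 4.1 (harmless dilations)** Activating a new constraint by dilation is the only obstruction. Suppose that $\gamma'>1$ is allowed whenever the constraints outside $\mathbb J^{\nu+1}$ remain slack at $\gamma'y'$, and that the test is kept. Then (2.1) holds for factors up to $\gamma'$, and Proposition 2.3 is unchanged.

The test says that each index blocking the next line search would also block a search in the same direction $d$ from the origin. Inactive indices have their initial weights and active ones have $a_j^Td=0$, so such an index maximizes $|a_j^Td|/\|a_j\|$. Inductively $d\in V_{\mathbb S}\setminus\{0\}$, and (3.1) applied to $d$ puts the index in $\mathbb S$, as in the usual greedy argument. Termination and recovery follow as before. ■

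## 5 Comments and Conclusion

For scaling factors in $[0,1]$, the theorem of Borwein and Luke rests on two separate facts. Coherence keeps the active set inside the true support, whichever factors are chosen. The relative interior condition makes the active set grow at every iteration, whatever the coherence. Treating these facts separately removes the explicit step length, the continuity argument, the deflation and the rescaling test from the proof. The uniqueness theorem of [4, 5], which the original proof takes as an input, comes out as a consequence.

Like the original, the argument assumes exact data and exact identification of the active constraints. It makes no claim about rounding errors, noisy measurements or the smooth entropic relaxations proposed in [1].
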